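\documentclass[letterpaper, 10 pt, conference]{IEEEtran}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{cite}
\usepackage{url}

\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathcal{F}}
\newcommand{\xt}{\tilde{\mathbf{x}}_r}
\allowdisplaybreaks

\title{A Direct Stability Proof for a Reduced Order Monocular Visual Inertial Observer under Persistent Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work gives an elementary proof of the stability theorem of Abi, Boughellaba, Wang and Tayebi for their six-dimensional observer for monocular visual-inertial odometry (VIO). The hypotheses are theirs: exact measurements, continuous and bounded angular velocity and bearing derivatives, persistent excitation, and continuous, bounded, uniformly positive definite Riccati weights. The proof rests on one explicit quadratic form with two terms. A small multiple of this form stays below the inverse of the Riccati solution, which yields uniform global exponential stability of the velocity and gravity estimation error. Integrating the derivative of the same form yields uniform observability. No general observability criterion or Gramian bound for the Riccati equation is used, and the constants are explicit.
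\end{abstract}

\section{Introduction}

A vehicle without satellite positioning can estimate its motion by combining a camera with an inertial measurement unit (IMU). The usual solutions to this problem, known as visual-inertial odometry, are based on extended Kalman filtering \cite{MSCKF} or on sliding-window optimization \cite{VINS}. Deterministic observers are an alternative with non-local convergence guarantees. Abi, Boughellaba, Wang and Tayebi \cite{Abi} recently designed a Riccati observer whose state contains only the body-frame velocity and gravity, however many landmarks are tracked. Their main result \cite[Propositions 1 and 3]{Abi} concerns continuous and bounded signals that satisfy a persistency of excitation (PE) condition. It states that the underlying linear time-varying (LTV) system is uniformly observable and that the estimation error is uniformly globally exponentially stable (UGES).

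The proof in \cite{Abi} depends on two general theorems. After a factorization of the transition matrix and of the Gramian, a criterion for systems with real spectrum \cite[Lemma 1]{Wang} converts PE into uniform observability. Bucy's theorem \cite{Bucy} then converts observability and controllability Gramian estimates into bounds on the Riccati solution. Neither step is a formality. The first implication fails for general dynamics \cite[Remark 10]{Berkane}, and a widely used inequality in the second had to be corrected \cite{Pengov}. The later works that we know of keep this route. Bouazza, Berkane and Hamel \cite[Proposition 1]{Bouazza} treat a closely related observer and take both steps from Hamel and Samson \cite{Hamel}. Berkane \cite{Berkane} sharpens the first step to an exact characterization and refers to \cite{Hamel,Pengov} for the second. The Riccati solution can also be bounded through uniform detectability \cite{Ravi} (see \cite[Lemma 1]{Tranninger}), but one must then prove that a stabilizing output injection exists.

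In this work, we prove the result of \cite{Abi} without either theorem. In inertial coordinates, the unforced system is a double integrator $\dot u=w$, $\dot w=0$. We consider the quadratic form
\[
u^\top G(t)u+\|u-c^2w\|^2,
\]
where $G$ is built from an integral over one excitation window and $c$ is a constant. One differentiation shows that a small multiple of this form is a strict subsolution of the equation satisfied by the inverse Riccati matrix. A large multiple of the identity is a strict supersolution. The inverse Riccati matrix is trapped between the two, which gives its global existence and both of its bounds at once. Thus stability is obtained with no Gramian or transition matrix, and uniform observability is a by-product. Beyond calculus and linear algebra, only the existence, uniqueness and continuation of solutions of differential equations are used.

The tools have known origins. The weighted integral in $G$ is the strictification device of Mazenc and Malisoff \cite{Mazenc,MalisoffMazenc}, used with a matrix PE condition in \cite{MMD}. Adding a cross term to gain decay in an unmeasured variable is also standard \cite{MalisoffMazenc}. Our form is a time-varying output-to-state Lyapunov function in the sense of Sontag and Wang \cite{SontagWang}, and the comparison principle for Riccati equations is classical \cite[Ch.~4]{AbouKandil}. The passage to inertial coordinates, the estimate \eqref{eq:PE2} and the final Lyapunov function are as in \cite{Abi}. Our contribution is the two-term form and its use in place of both general theorems, which of course apply to many systems that we do not treat. The pose reconstruction and the other two observers of \cite{Abi} are separate from the result proved here and are not revisited.

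\section{Notations and preliminaries}

We write $I_n$ for the identity matrix of size $n$, and $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces. For symmetric matrices, $X\le Y$ means that $Y-X$ is positive semidefinite, and $X<Y$ that it is positive definite. The rotation group is $\mathrm{SO}(3)$. The skew-symmetric matrix of the map $y\mapsto x\times y$ on $\mathbb{R}^3$ is $x^\times$. All signals are defined for $t\ge0$.

\subsection{Riccati equation and uniform observability}

Given continuous matrices $A(t)$ and $C(t)$, the Riccati equation is
\begin{equation}\label{eq:riccati}
\dot P=AP+PA^\top-PC^\top Q^{-1}CP+V.
\end{equation}
Throughout, $P(0)$ is symmetric positive definite, and the weights $Q(t)$ and $V(t)$ are continuous symmetric matrices with
\begin{equation}\label{eq:weights}
q_mI\le Q(t)\le q_MI,\qquad v_mI\le V(t)\le v_MI,
\end{equation}
where $q_m,q_M,v_m,v_M>0$ are constants.

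The observability Gramian $W_0(t,t+\delta)$ is the symmetric matrix for which
\[
x(t)^\top W_0(t,t+\delta)\,x(t)=\int_t^{t+\delta}\|C(\tau)x(\tau)\|^2d\tau
\]
along every solution of $\dot x=Ax$. The pair $(A,C)$ is uniformly observable if, for some $\delta,\mu>0$, one has $W_0(t,t+\delta)\ge\mu I$ for all $t\ge0$.

\subsection{Comparison principle}

For a symmetric matrix function $X(t)$ of class $C^1$, set
\begin{equation}\label{eq:F}
\F(X):=\dot X+A^\top X+XA+XVX-C^\top Q^{-1}C.
\end{equation}
Since $\frac{d}{dt}P^{-1}=-P^{-1}\dot PP^{-1}$, a positive definite $P$ solves \eqref{eq:riccati} if and only if $\F(P^{-1})=0$. We need only the strict form of the comparison principle, and include its proof.

\begin{lemma}\label{lem:comparison}
Let $X$ and $Y$ be symmetric and of class $C^1$ on $[0,t^*)$. If $X(0)<Y(0)$ and $\F(X)<\F(Y)$ on $[0,t^*)$, then $X<Y$ on $[0,t^*)$.
\end{lemma}

\begin{proof}
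Otherwise, there is a first time $t_1>0$ at which $Y-X$ is singular. Take $\xi\ne0$ with $X(t_1)\xi=Y(t_1)\xi$. The function $\xi^\top(Y-X)\xi$ is positive before $t_1$ and zero at $t_1$, so its derivative at $t_1$ is nonpositive. But $X\xi=Y\xi$ gives, at $t_1$,
\[
\xi^\top(\dot Y-\dot X)\xi=\xi^\top\bigl(\F(Y)-\F(X)\bigr)\xi>0,
\]
a contradiction.
\end{proof}

\section{Problem Formulation}

This section recalls the model of \cite{Abi}, in which the measurements are free of noise and bias.

\subsection{System dynamics}

Let $R\in\mathrm{SO}(3)$ and $p\in\mathbb{R}^3$ be the attitude and the inertial position of a rigid body. Let $v$ be its body-frame velocity, and let $\eta:=R^\top g$, where $g$ is the constant inertial gravity vector. The IMU provides the angular velocity $\omega$ and the apparent acceleration $a$ in the body frame, and
\begin{equation}\label{eq:dynamics}
\begin{aligned}
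\dot R&=R\omega^\times, &\qquad \dot v&=-\omega^\times v+\eta+a,\\
\dot p&=Rv, &\qquad \dot\eta&=-\omega^\times\eta.
\end{aligned}
\end{equation}

\subsection{Monocular bearing measurements}

A camera with constant pose $(R_c,p_c)$ in the body frame observes fixed landmarks $p_1,\dots,p_N$. The distance $l_i>0$ and the measured unit bearing $b_i$ of the $i$-th landmark are defined by
\[
l_ib_i=R_c^\top\bigl(R^\top(p_i-p)-p_c\bigr).
\]
With $\omega_c:=R_c^\top\omega$ and $v_c:=R_c^\top(v+\omega^\times p_c)$, differentiation gives $\dot l_ib_i+l_i(\dot b_i+\omega_c^\times b_i)=-v_c$. Hence the measured vector
\begin{equation}\label{eq:qi}
q_i:=b_i^\times(\dot b_i+\omega_c^\times b_i)=-l_i^{-1}b_i^\times v_c
\end{equation}
is orthogonal to $v_c$. Fix constants $\gamma_i>0$ and put
\begin{equation}\label{eq:M}
\bar M:=R_c\Bigl(\sum_{i=1}^N\gamma_iq_iq_i^\top\Bigr)R_c^\top,\qquad \tilde M:=R\bar MR^\top.
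\end{equation}
Then $\bar M(v+\omega^\times p_c)=0$, so the known signal $\mathbf{y}_r:=-\bar M\omega^\times p_c$ equals $\bar Mv$.

\section{Stability of Monocular Mixed Bearings VIO}

\subsection{Reduced-order observer for velocity and gravity}

The state $\mathbf{x}_r:=[v^\top,\eta^\top]^\top$ satisfies $\dot{\mathbf{x}}_r=A\mathbf{x}_r+Ba$ and $\mathbf{y}_r=C\mathbf{x}_r$, where from now on
\begin{equation}\label{eq:ABC}
A=\begin{bmatrix}-\omega^\times&I_3\\0&-\omega^\times\end{bmatrix},\quad
B=\begin{bmatrix}I_3\\0\end{bmatrix},\quad
C=\begin{bmatrix}\bar M&0\end{bmatrix}.
\end{equation}
The observer of \cite{Abi} is
\[
\dot{\hat{\mathbf{x}}}_r=A\hat{\mathbf{x}}_r+Ba+PC^\top Q^{-1}(\mathbf{y}_r-C\hat{\mathbf{x}}_r),
\]
with $P$ given by \eqref{eq:riccati}. Its error $\xt:=\mathbf{x}_r-\hat{\mathbf{x}}_r$ obeys
\begin{equation}\label{eq:error}
\dot{\tilde{\mathbf{x}}}_r=(A-PC^\top Q^{-1}C)\xt.
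\end{equation}

\subsection{Observability and global exponential stability}

The first proposition turns excitation over time windows into a matrix inequality that holds at every instant. Its hypotheses are those of \cite[Proposition 1]{Abi}, and part (ii) is the conclusion of that proposition.

\begin{proposition}\label{prop:Z}
Let $\omega$ and $\dot b_1,\dots,\dot b_N$ be continuous and bounded. Suppose that, for some $\delta_M,\mu_M>0$,
\begin{equation}\label{eq:PE}
\int_t^{t+\delta_M}\tilde M(\tau)\,d\tau\ge\mu_MI_3,\qquad\forall t\ge0.
\end{equation}
Then $A$ and $C$ in \eqref{eq:ABC} are continuous and bounded, and the following statements hold.
\begin{itemize}
\item[(i)] There are constants $k,z_M>0$ and a symmetric matrix $Z(t)$ of class $C^1$ such that, for all $t\ge0$,
\begin{gather}
\tfrac12I_6\le Z\le z_MI_6,\label{eq:Zbounds}\\
\dot Z+A^\top Z+ZA\le kC^\top C-I_6.\label{eq:Zineq}
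\end{gather}
\item[(ii)] The pair $(A,C)$ is uniformly observable.
\end{itemize}
\end{proposition}

\noindent\textit{Proof.} The construction of $Z$ and the proof of both parts are in the Appendix.

\smallskip
The second proposition is \cite[Proposition 3]{Abi}, together with the Riccati bounds that \cite{Abi} takes from \cite{Bucy}. Its proof does not use part (ii).

\begin{proposition}\label{prop:UGES}
Let the hypotheses of Proposition \ref{prop:Z} hold, let $P(0)>0$, and let $Q$ and $V$ be continuous and satisfy \eqref{eq:weights}. Then the solution of \eqref{eq:riccati} exists on $[0,\infty)$ and satisfies $P_mI_6\le P(t)\le P_MI_6$ for some constants $P_m,P_M>0$. Moreover, the origin of \eqref{eq:error} is UGES: every solution satisfies
\begin{equation}\label{eq:UGES}
\|\xt(t)\|\le\sqrt{\frac{P_M}{P_m}}\;e^{-\frac{v_m}{2P_M}(t-t_0)}\|\xt(t_0)\|
\end{equation}
for all $t\ge t_0\ge0$.
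\end{proposition}

\begin{proof}
Let $S$ be the symmetric solution of the differential equation $\F(S)=0$ with $S(0)=P(0)^{-1}$, on its maximal interval $[0,t^*)$. Let $m:=\sup_t\|C(t)\|$, and note that $A+A^\top\ge-I_6$ because $\omega^\times$ is skew-symmetric. For constants $\varepsilon,\kappa>0$, inequalities \eqref{eq:weights}, \eqref{eq:Zbounds} and \eqref{eq:Zineq} give
\begin{align*}
\F(\varepsilon Z)&\le(\varepsilon k-q_M^{-1})C^\top C-\varepsilon(1-\varepsilon v_Mz_M^2)I_6,\\
\F(\kappa I_6)&\ge(v_m\kappa^2-\kappa-m^2/q_m)I_6.
\end{align*}
We can therefore fix $\varepsilon$ small and $\kappa$ large so that $\F(\varepsilon Z)<0<\F(\kappa I_6)$ for all $t\ge0$, and $\varepsilon Z(0)<S(0)<\kappa I_6$. Lemma \ref{lem:comparison}, applied twice, yields
\[
\tfrac{\varepsilon}{2}I_6\le\varepsilon Z<S<\kappa I_6\qquad\text{on }[0,t^*).
\]
Thus $S$ is bounded, so $t^*=\infty$. The solution of \eqref{eq:riccati} is $P=S^{-1}$, and its bounds hold with $P_m=1/\kappa$ and $P_M=2/\varepsilon$.

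Finally, let $\mathcal{L}:=\xt^\top S\xt$. From \eqref{eq:error}, $\F(S)=0$ and $SVS\ge v_mS^2\ge(v_m/P_M)S$, one gets
\[
\dot{\mathcal{L}}=-\xt^\top\bigl(C^\top Q^{-1}C+SVS\bigr)\xt\le-\frac{v_m}{P_M}\mathcal{L}.
\]
Since $\|\xt\|^2/P_M\le\mathcal{L}\le\|\xt\|^2/P_m$, this proves \eqref{eq:UGES}.
\end{proof}

\begin{remark}
The Appendix gives
\[
k=2\delta_M^2/\mu_M^2,\qquad z_M=2\bigl(2+m^2\delta_M^3/\mu_M^2\bigr)^4.
\]
The proof above then allows any
\[
P_M>2\max\bigl\{kq_M,\;v_Mz_M^2,\;z_M\|P(0)\|\bigr\},
\]
and $P_m=1/\kappa$ for any $\kappa>\|P(0)^{-1}\|$ with $v_m\kappa^2>\kappa+m^2/q_m$. These constants are conservative. They involve $\omega$ and $\dot b_i$ only through $m$, $\delta_M$ and $\mu_M$.
\end{remark}

\begin{remark}
The matrix $Z(t)$ depends on the true attitude and on the values of $\tilde M$ over $[t,t+\delta_M]$. It appears only in the analysis, and the observer is unchanged.
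\end{remark}

\section{Conclusion}

We proved uniform observability, two-sided Riccati bounds and UGES for the reduced-order observer of \cite{Abi}, under the original regularity, excitation and weight assumptions. All three follow from inequality \eqref{eq:Zineq}, which is verified by differentiating an explicit quadratic form. Scaling this inequality gives a barrier for the Riccati equation, and integrating it bounds the Gramian from below. We have not tried to optimize the resulting convergence rate.

\appendix[Proof of Proposition \ref{prop:Z}]

By \eqref{eq:qi}, each $q_i$ is continuous and $\|q_i\|\le\|\dot b_i\|+\|\omega\|$. Hence $A$, $C$ and $\tilde M$ are continuous and bounded, and $0\le\tilde M\le mI_3$ with $m=\sup_t\|C(t)\|$.

For $x=[x_1^\top,x_2^\top]^\top\in\mathbb{R}^6$, write $u:=Rx_1$ and $w:=Rx_2$. Then $\|x\|^2=\|u\|^2+\|w\|^2$ and $\|Cx\|=\|\tilde Mu\|$. Since $\dot R=R\omega^\times$, the equation $\dot x=Ax$ reads
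\begin{equation}\label{eq:free}
\dot u=w,\qquad\dot w=0.
\end{equation}

\emph{Part (i).} Set
\[
\nu:=\mu_M/\delta_M,\qquad k:=2/\nu^2,\qquad c:=2+km^2\delta_M/2.
\]
The inequality $(\tilde M-\nu I_3)^2\ge0$ means that $\tilde M^2\ge2\nu\tilde M-\nu^2I_3$, so \eqref{eq:PE} implies
\begin{equation}\label{eq:PE2}
\frac1{\delta_M}\int_t^{t+\delta_M}\tilde M^2(\tau)\,d\tau\ge\nu^2I_3.
\end{equation}
Define
\[
G(t):=I_3+\frac{k}{\delta_M}\int_t^{t+\delta_M}\!\!(t+\delta_M-\tau)\bigl(m^2I_3-\tilde M^2(\tau)\bigr)d\tau.
\]
Then $I_3\le G\le(c-1)I_3$. By the Leibniz rule and \eqref{eq:PE2},
\begin{equation}\label{eq:Gdot}
\dot G=k\tilde M^2-\frac{k}{\delta_M}\int_t^{t+\delta_M}\tilde M^2(\tau)\,d\tau\le k\tilde M^2-2I_3.
\end{equation}
Let $Z(t)$ be the symmetric matrix of the quadratic form
\begin{equation}\label{eq:Z}
x^\top Zx:=u^\top Gu+\|u-c^2w\|^2.
\end{equation}
It is of class $C^1$ because $R$ and $G$ are. One has $\|u\|^2\le x^\top Zx$ and, since $c\ge2$,
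\[
\|w\|^2\le2c^{-4}\bigl(\|u\|^2+\|u-c^2w\|^2\bigr)\le x^\top Zx.
\]
Also $x^\top Zx\le(c-1)\|x\|^2+(1+c^4)\|x\|^2$. This proves \eqref{eq:Zbounds} with $z_M:=2c^4$.

Now differentiate \eqref{eq:Z} along \eqref{eq:free}. Using \eqref{eq:Gdot}, $\|G+I_3\|\le c$ and $2c\|u\|\|w\|\le\|u\|^2+c^2\|w\|^2$, one finds
\begin{align*}
\frac{d}{dt}\,x^\top Zx&=u^\top\dot Gu+2u^\top(G+I_3)w-2c^2\|w\|^2\\
&\le k\|\tilde Mu\|^2-2\|u\|^2+2c\|u\|\|w\|-2c^2\|w\|^2\\
&\le k\|Cx\|^2-\|x\|^2.
\end{align*}
A solution passes through every point $(t,x)$, so this is \eqref{eq:Zineq}.

\emph{Part (ii).} Take a solution of \eqref{eq:free}, with values $x_0$, $u_0$, $w_0$ at time $t$. Then $w\equiv w_0$ and $u(t+s)=u_0+sw_0$. For $\delta>0$,
\[
\int_0^\delta\|u_0+sw_0\|^2ds=\frac\delta4\|u_0\|^2+\frac\delta3\Bigl\|\frac32u_0+\delta w_0\Bigr\|^2,
\]
and hence $\int_t^{t+\delta}\|x\|^2d\tau\ge\frac\delta4\|x_0\|^2$. Integrating the last inequality of part (i) over $[t,t+\delta]$ and using \eqref{eq:Zbounds} gives
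\[
k\int_t^{t+\delta}\|Cx\|^2d\tau\ge\Bigl(\frac\delta4-z_M\Bigr)\|x_0\|^2.
\]
With $\delta=8z_M$, this says that $W_0(t,t+\delta)\ge(z_M/k)I_6$ for all $t\ge0$. \hfill$\square$

\end{document}
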